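# COMPLEX QUANTILE PHASE RETRIEVAL VIA ONE LINEARIZATION: A SHORT PROOF OF RECOVERY WITHOUT NOISE MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heavy-tailed noise can deprive an intensity measurement of its mean, but its quantiles still exist. Huang et al. (2026) built robust quantile Wirtinger flow (RQWF) on this fact. They proved that it recovers a complex signal in dimension $n$ from $N$ Gaussian measurements with error $O(\sqrt{n\log N/N})$, without noise moments. We give a short proof of their full theorem. The radial derivative and the gradient used by RQWF both come from one weighted covariance matrix, which is nearly linear in $zz^*-x_\star x_\star^*$. At the population level, this follows from a Taylor bound of order $3/2$ for the unsmoothed noise distribution function. This one estimate replaces separate analyses of the smoothing bias, the smoothed density, the local curvature, and the radial fit. The proof also allows larger steps and needs no sample splitting. A short additional argument removes the logarithm, so the rate matches the known Cauchy lower bound up to a constant.

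## 1 INTRODUCTION

An intensity detector reports a noisy value $Y$ of $|a^*x_\star|^2$, where $a\in\mathbb C^n$ is a known sensing vector. Phase retrieval asks for $x_\star$ up to a global phase. For noise that may be skewed and have no mean, Huang et al. (2026) identify the signal by

$$Q_\tau(Y\mid a)=|a^*x_\star|^2, \tag{1}$$

where $Q_\tau$ is the quantile at a given level $\tau\in(0,1)$.

Their algorithm, RQWF, finds a direction spectrally, fits a radius, and then runs gradient descent on a quantile loss smoothed at bandwidth $\delta$. Their main theorem gives geometric convergence to an error of order $\kappa^{-1}\sqrt{n\log N/N}$, where $\kappa$ is a lower bound for the noise density $f$ at zero. The density is assumed to exist only near zero. Their proof first develops the theory for a globally Lipschitz density. It then estimates the smoothed density and its derivative, and transfers each step to the local assumption.

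We prove the theorem directly, from two observations. First, the local assumption gives a bound on the noise distribution function $F$ that holds on the whole line:

$$|F(s)-\tau-f(0)s|\le K_0|s|^{3/2}\qquad(s\in\mathbb R). \tag{2}$$

Smoothing the loss amounts to adding $\delta W$ to the argument of $F$, for a fixed symmetric random variable $W$. We apply (2) before averaging over $W$, and $W$ drops out of the linear term. The exponent $3/2$ exceeds one, so the remainder has lower order. It is below two, so the remainder is integrable although $W$ has infinite variance. The smoothed density never appears.

Second, the radial fit and the gradient iteration evaluate the same random matrix. Once that matrix is linearized, the radial derivative at squared radius $s$ is close to $2f(0)(s-1)$. The gradient at $x_\star+h$, after phase alignment, is close to $f(0)(I+3x_\star x_\star^*)h$. A sign change then locates the radius, and the triangle inequality gives contraction.

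Section 3 recalls the algorithm and Section 4 states the results. Appendices A.1–A.4 contain the whole proof of the main theorem. Its only outside tools are the scalar Bernstein inequality and the volume bound for nets. Appendix A.5 removes the logarithm and is not needed for the main theorem.

## 2 RELATED WORK

The lifting $z\mapsto zz^*$ and the Gaussian identity $\mathbb E[(a^*Ha)aa^*]=H+(\operatorname{tr}H)I$ are familiar from PhaseLift (Candès et al., 2013). RQWF follows the design of Wirtinger flow (Candès et al., 2015). Proving contraction by comparing the gradient with an ideal linear step is the approximate-invertibility method (Chen & Yuan, 2024; Chen & Maleki, 2026). The spectral gap appears as a covariance in work on unknown link functions (Yang et al., 2017). We bound that covariance through the usual proof of Chebyshev's association inequality.

Among robust methods, Duchi & Ruan (2019) treat the absolute loss under sparse corruption. Li et al. (2027) treat dense noise without moments for real signals, and obtain the rate $\sqrt{n\log N/N}$ for a prox-linear method. They write the score as a mixture of indicators, prove a positive spectral gap for every noise law, and reuse observations within the initialization. Their theorems concern a different algorithm and do not cover RQWF. Shen et al. (2022) obtain logarithm-free rates for quantile-loss matrix sensing, with Gaussian measurement matrices and a noise moment of order above one.

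Uniform linearity of a monotone score is a classical tool in robust regression (Jurečková, 1969; Bickel, 1975). Smoothing the check loss by convolution is studied by Fernandes et al. (2021) and He et al. (2023). We control a random Lipschitz constant by Markov's inequality, as Mei et al. (2018) do. Appendix A.5 uses a quantitative form of the monotonicity argument of Minty (1962), in the spirit of the convexity lemma of Pollard (1991).

To our knowledge, Huang et al. (2026) give the only earlier proof of the theorem. We keep their three-stage outline, their view of the expected score as a smoothed distribution function, their use of Bernstein's inequality on nets, and their sign test for the radius. Our contribution is the linearization based on (2) and its use in both the second and third stages. Table 1 shows what this removes.

Table 1: Ingredients of the two proofs.

| Task | Huang et al. (2026) | This paper |
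|---|---|---|
| Smoothing bias | Explicit kernel integrals (Proposition 5) | Lemma 5 |
| Local density | Kernel derivative bounds and transfer from the global case (Lemma 16, Theorem 8) | Lemma 5 |
| Population geometry | Separate curvature and norm bounds (Lemma 10) | Lemma 5 |
| Radius | Its own moment identities, slope bound, and concentration (Lemma 14) | Proposition 6 at two points |
| Sampling error | Three arguments (Lemmas 11, 13, 14) | Lemma 4 and a union bound over a net |
| Spectral gap | Integration by parts, revisited for atoms | Monotonicity of clipping |
| Iteration | Squared-distance recursion (Proposition 12) | Triangle inequality |

## 3 STATISTICAL MODEL AND RQWF

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The trace norm is $\|\cdot\|_1$. An index set $J\subseteq\{1,\dots,N\}$ has size $m_J$. The error metric is $d(z,x)=\min_\theta\|z-e^{\mathrm i\theta}x\|$.

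The data are $(a_i,Y_i)$, $1\le i\le N$, with

$$Y_i=|a_i^*x_\star|^2+\varepsilon_i .$$

The smoothed quantile loss and its score are

$$\rho(u)=(\tau-\tfrac12)u+\tfrac12\sqrt{u^2+\delta^2},\qquad \psi(u)=\rho'(u)=\tau-\tfrac12+\frac{u}{2\sqrt{u^2+\delta^2}}. \tag{3}$$

Thus $|\psi|\le1$ and $0<\psi'\le1/(2\delta)$.

**Algorithm 1** RQWF (Huang et al., 2026)

**Input:** The data; index sets $D,V,U$ chosen independently of the data; parameters $\tau,c,\delta,\eta,T$.

1. **Direction.** With $w_c(y)=\min\{\max(y,0),c\}$, let $v_0$ be a unit top eigenvector of $\widehat M=m_D^{-1}\sum_{i\in D}w_c(Y_i)a_ia_i^*$.
2. **Radius.** Let $\widehat s$ minimize $\varphi(s)=m_V^{-1}\sum_{i\in V}\rho(Y_i-s|a_i^*v_0|^2)$ over $s\ge0$. Put $z_0=\sqrt{\widehat s}\,v_0$.
3. **Refinement.** Take $T$ steps $z_{t+1}=z_t-\eta G(z_t)$, where
$$G(z)=-\frac1{m_U}\sum_{i\in U}\psi(Y_i-|a_i^*z|^2)\,a_ia_i^*z .$$

Huang et al. require $D,V,U$ to partition the sample. We also allow them to overlap, so each may be the whole sample.

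## 4 FINITE-SAMPLE RECOVERY THEORY

The assumption is that of Huang et al. (2026).

**Assumption 1.** The signal has $\|x_\star\|=1$. The pairs $(a_i,\varepsilon_i)$ are i.i.d., with $a_i\sim\mathcal{CN}(0,I_n)$ independent of $\varepsilon_i$. The distribution function $F$ of $\varepsilon_i$ has $F(0)=\tau$. On a neighborhood of $[-R,R]$, where $R>0$, it has a density $f$. On $[-R,R]$ this density is bounded by $M$ and is $\ell$-Lipschitz, with $\ell>0$. Finally, $f_0:=f(0)\ge\kappa>0$.

We keep their constants $M_R=M+2/R$, $\ell_R=\ell+4M/R+12/R^2$, and $r_R=\min\{1/2,\kappa/(432\ell_R)\}$.

**Theorem 2.** *Let Assumption 1 hold, and fix $c>0$ and $0<p\le1$. There is a constant $C_\star=C_\star(\kappa,M,\ell,R,c,p)$ with the following property. Let $0<\zeta<1/4$ and $q=n\log(N/\zeta)$. Suppose that*

$$N\ge C_\star q,\qquad m_D,m_V,m_U\ge pN,\qquad \delta=N^{-1/2},\qquad 0<\eta\le\frac1{4f_0}.$$

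*Then, with probability at least $1-\zeta$, the iterates of Algorithm 1 obey*

$$d(z_T,x_\star)\le r_R\Big(1-\frac{\eta f_0}{2}\Big)^{T}+\frac{750}{f_0}\sqrt{\frac{q}{pN}}\qquad\text{for all }T\ge0. \tag{4}$$

**The original bound.** Theorem 2 of Huang et al. assumes a partition and $\eta\le\kappa/(1024M_R^2)$. With $C$ depending only on the split fractions, it asserts that

$$d(z_T,x_\star)\le r_R\Big(1-\frac{\eta\kappa}4\Big)^{T/2}+\frac C\kappa\left[\sqrt{\frac qN}+\frac qN+\frac{\ell\log(3R\sqrt N)+R^{-2}}N\right]. \tag{5}$$

It also asserts that $\delta\le\min\{1,R/2,\kappa/(4\ell)\}$.

Both claims follow from Theorem 2. Since $q\ge1$, we have $N\ge C_\star$, so enlarging $C_\star$ gives the bound on $\delta$. Every term in the bracket is then positive. Since $\kappa\le f_0\le M_R$, their step sizes satisfy $\eta\le1/(4f_0)$, and

$$1-\eta f_0/2\le1-\eta\kappa/4\le(1-\eta\kappa/4)^{1/2}.$$

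Hence (4) implies (5) with $C=750/\sqrt p$.

**Smoothing bias.** We bound the bias by $O(\delta^{3/2})=O(N^{-3/4})$, which is below the sampling error. This is why (4) has no bias term. Huang et al. also find the sharp bias order $\delta^2\log(1/\delta)$. That separate result is not needed for (5), and we do not reprove it. Our threshold $C_\star$ is not optimized and may be larger than theirs.

**Cauchy lower bound.** Changing one step of the proof gives a sharper rate.

**Theorem 3** (No logarithm)**.** *Theorem 2 remains true with $q=n+\log(1/\zeta)$ and any deterministic $0<\delta\le N^{-1/2}$, once $750$ is replaced by a larger absolute constant.*

Consider Cauchy noise of scale $\sigma$, shifted to have $\tau$-quantile zero, so that $f_0=\sin^2(\pi\tau)/(\pi\sigma)$. For $n\ge33$, Theorem 3 of Huang et al. gives an absolute constant $c_0>0$ with the following property. In the worst case over unit signals, every estimator has error at least $c_0\min\{1/4,\sigma\sqrt{(n-1)/N}\}$ with probability at least $1/2$. For fixed $\tau,p,\zeta$, large $T$, and $N\ge C_\star q$, our Theorem 3 matches this bound up to a constant factor.

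## 5 CONCLUSION

After the spectral step, the recovery theorem for RQWF rests on one uniform linearization of a weighted covariance matrix. A remainder of order $3/2$ handles the smoothing kernel and the unrestricted noise tails together. Because the linearization is uniform, the three stages may share their data. Because the score is monotone, the logarithm can be removed. The gated and annealed variants of RQWF are outside the scope of these results.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been formally verified, and no claim relies on numerical experiments.

## A PROOFS

### A.1 Auxiliary statements

Assumption 1 holds throughout, and we condition on the index sets. Write $x=x_\star$ and $d_z=d(z,x)$. For a unit vector $u$, the variable $|a^*u|^2$ is $\mathrm{Exp}(1)$, with $k$th moment $k!$. We use two textbook facts.

- **Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Let $X_1,\dots,X_m$ be real and i.i.d., with $\mathbb E|X_1|^k\le k!$ for all integers $k\ge2$. For $y>0$, their average is within $2\sqrt{y/m}+y/m$ of $\mathbb EX_1$ with probability at least $1-2e^{-y}$.
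- **Volume bound** (Vershynin, 2018, Corollary 4.2.13). A ball or sphere of radius $b$ in $\mathbb C^n$ contains an $\epsilon$-net with at most $(1+2b/\epsilon)^{2n}$ points.

For a Hermitian matrix $H$ and a vector $z$, define

$$S_J(H)=-\frac1{m_J}\sum_{i\in J}\psi(\varepsilon_i-a_i^*Ha_i)\,a_ia_i^*,\qquad \mathcal A(H)=H+(\operatorname{tr}H)I,\qquad H_z=zz^*-xx^*.$$

Since $Y_i-|a_i^*z|^2=\varepsilon_i-a_i^*H_za_i$, the two derivatives in Algorithm 1 are

$$\varphi'(s)=v_0^*\,S_V(H_{\sqrt s\,v_0})\,v_0,\qquad G(z)=S_U(H_z)\,z. \tag{6}$$

The matrix $H_z$ does not depend on the phase of $x$. Given $z$, we may therefore align $x$ so that $x^*z\ge0$. Then $h=z-x$ has norm $d_z$, and $x^*h$ is real. From $H_z=xh^*+hx^*+hh^*$ we get

$$\|H_z\|_1\le3d_z\qquad\text{when }d_z\le1. \tag{7}$$

**Lemma 4** (Weighted covariance)**.** *Let $(a_i,w_i)$, $1\le i\le m$, be i.i.d., with $a_i\sim\mathcal{CN}(0,I_n)$ and $w_i\in[-1,1]$. The weight $w_i$ may depend on $a_i$. For $n\le t\le m$, with probability at least $1-e^{-t}$,*

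$$\Big\|\frac1m\sum_{i=1}^m w_ia_ia_i^*-\mathbb E[w_1a_1a_1^*]\Big\|\le25\sqrt{t/m}.$$

**Lemma 5** (Population linearization)**.** *There is $K=K(M,\ell,R)>0$ such that, for every Hermitian $H$ and every $\delta>0$,*

$$\|\mathbb ES_J(H)-f_0\mathcal A(H)\|\le K\big(\|H\|_1^{3/2}+\delta^{3/2}\big).$$

Define the basin radius and the statistical radius by

$$r=\min\Big\{r_R,\ \frac1{32},\ \Big(\frac{\kappa}{42K}\Big)^2\Big\},\qquad \nu=\frac{750}{f_0}\sqrt{\frac q{pN}}. \tag{8}$$

**Proposition 6** (Uniform linearization)**.** *Take $p,\zeta,q,\delta$ as in Theorem 2. Suppose that $m_J\ge pN\ge13q$ and $N\ge K^4$. With probability at least $1-\zeta/3$,*

$$\|S_J(H_z)-f_0\mathcal A(H_z)\|\le\frac{f_0}8(d_z+\nu)\qquad\text{for all }z\text{ with }d_z\le r. \tag{9}$$

### A.2 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $B$ be the Hermitian matrix inside the norm. Take a $1/4$-net of the unit sphere with at most $81^n$ points. Rounding a unit vector $u$ to the net changes $u^*Bu$ by at most $\|B\|/2$. Hence $\|B\|\le2\max|u^*Bu|$, with the maximum taken over the net.

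At each net point, apply Bernstein's inequality to $w_i|a_i^*u|^2$ with $y=7t$. The total failure probability is at most $2\cdot81^ne^{-7t}\le e^{-t}$. Otherwise, since $t\le m$, we have $\|B\|\le2(2\sqrt7+7)\sqrt{t/m}\le25\sqrt{t/m}$. □

*Proof of Lemma 5.* The quantity $|F(s)-\tau-f_0s|$ is at most $\ell s^2/2$ for $|s|\le R$, and at most $1+M|s|$ for $|s|>R$. This proves (2) with

$$K_0=\ell R^{1/2}+MR^{-1/2}+R^{-3/2}.$$

Let $W$ be independent of $(a,\varepsilon)$, with density $\frac12(1+w^2)^{-3/2}$. Then $\mathbb EW=0$ and $\mathbb E|W|^{3/2}<\infty$. By (3), $-\psi(u)=\mathbb P(u\le\delta W)-\tau$. Put $\Delta=a^*Ha$. Integrating over $\varepsilon$ first gives

$$\mathbb ES_J(H)=\mathbb E\big[\{F(\Delta+\delta W)-\tau\}\,aa^*\big].$$

Now apply (2) at $s=\Delta+\delta W$. The linear term contributes

$$f_0\,\mathbb E[(\Delta+\delta W)aa^*]=f_0\,\mathbb E[\Delta\,aa^*]=f_0\mathcal A(H).$$

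To check the last equality, work in an eigenbasis of $H$. There $\Delta=\sum_j\lambda_j|g_j|^2$, where $\lambda_j$ are the eigenvalues and the coordinates $g_j$ of $a$ are i.i.d. $\mathcal{CN}(0,1)$. The off-diagonal entries vanish by symmetry, and $\mathbb E[\Delta|g_k|^2]=\lambda_k+\operatorname{tr}H$.

The same representation and Minkowski's inequality give $\mathbb E|\Delta|^3\le6\|H\|_1^3$. The remainder is a Hermitian matrix. Its quadratic form at a unit vector $u$ has absolute value at most

$$K_0\,\mathbb E\big[|\Delta+\delta W|^{3/2}|a^*u|^2\big]\le\sqrt2\,K_0\Big(\sqrt{12}\,\|H\|_1^{3/2}+\delta^{3/2}\,\mathbb E|W|^{3/2}\Big).$$

Here we used $|s+t|^{3/2}\le\sqrt2(|s|^{3/2}+|t|^{3/2})$, then Cauchy–Schwarz for the $\Delta$ term and independence for the $W$ term. □

### A.3 Proof of Proposition 6

Write $S(z)=S_J(H_z)$. Since $\psi'\le1/(2\delta)$, the map $S$ is Lipschitz on the ball $\|z\|\le2$, with constant

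$$L=\frac2{\delta m_J}\sum_{i\in J}\|a_i\|^4,\qquad \mathbb EL=2n(n+1)\sqrt N\le4N^{5/2}.$$

So $S-\mathbb ES$ is $(L+\mathbb EL)$-Lipschitz there. By Markov's inequality, $L+\mathbb EL\le28N^{5/2}/\zeta$ outside an event of probability at most $\zeta/6$.

Take a net of this ball with mesh $\zeta/(28N^3)$. It has at most $(113N^3/\zeta)^{2n}\le e^{10q}$ points. Apply Lemma 4 at each point with $t=13q$. The total failure probability is at most $e^{-3q}\le\zeta^3\le\zeta/6$. Thus, with probability at least $1-\zeta/3$,

$$\sup_{\|z\|\le2}\|S(z)-\mathbb ES(z)\|\le25\sqrt{13q/(pN)}+N^{-1/2}.$$

For $d_z\le r$, Lemma 5 together with (7) and (8) gives

$$\|\mathbb ES(z)-f_0\mathcal A(H_z)\|\le K(3d_z)^{3/2}+KN^{-3/4}\le f_0d_z/8+N^{-1/2}.$$

Add the two bounds. Since $N^{-1/2}\le\sqrt{q/(pN)}$ and $25\sqrt{13}+2\le750/8$, we obtain (9). □

### A.4 Proof of Theorem 2

Put

$$b=\min\{1,\ c/3,\ R,\ \kappa/(2\ell)\},\qquad \gamma_0=\kappa b^3e^{-4b}(1-e^{-b}).$$

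Choose $C_\star$ so that $N\ge C_\star q$ implies

$$pN\ge13q,\qquad N\ge K^4,\qquad \nu\le r,\qquad 25c\sqrt{3q/(pN)}\le\gamma_0r^2/16. \tag{10}$$

As $q\ge1$ and $f_0\ge\kappa$, this choice depends only on $\kappa,M,\ell,R,c,p$.

Apply Proposition 6 to $V$ and to $U$. Apply Lemma 4 to $D$, with weights $w_c(Y_i)/c$ and $t=3q$. Each of the three bounds fails with probability at most $\zeta/3$. So, with probability at least $1-\zeta$, the bound (9) holds for $J=V,U$, and

$$\|\widehat M-\mathbb E\widehat M\|\le\gamma_0r^2/16. \tag{11}$$

This union bound needs no independence between the three sets. We work on the resulting event.

**Direction.** Let $X=|a^*x|^2$. The component of $a$ orthogonal to $x$ is centered, has covariance $I-xx^*$, and is independent of $(a^*x,\varepsilon)$. Hence

$$\mathbb E\widehat M=\mathbb E[w_c(X+\varepsilon)]\,I+\gamma\,xx^*,\qquad \gamma=\operatorname{Cov}\big(X,w_c(X+\varepsilon)\big).$$

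If $X'$ is a copy of $X$ independent of $(X,\varepsilon)$, then

$$2\gamma=\mathbb E\big[(X-X')\{w_c(X+\varepsilon)-w_c(X'+\varepsilon)\}\big].$$

The integrand is nonnegative because $w_c$ is nondecreasing. It is at least $3b^2$ when $|\varepsilon|\le b$, $X'\le b$, and $X\ge4b$. Since $f\ge\kappa/2$ on $[-b,b]$, that event has probability at least $\kappa b(1-e^{-b})e^{-4b}$. Therefore $\gamma\ge\gamma_0$.

The inequality $v_0^*\widehat Mv_0\ge x^*\widehat Mx$ and (11) give $\gamma(1-|v_0^*x|^2)\le\gamma_0r^2/8$. Consequently

$$1-|v_0^*x|^2\le r^2/8,\qquad d(v_0,x)=\sqrt{2-2|v_0^*x|}\le r/2. \tag{12}$$

**Radius.** Let $|s-1|\le r/2$ and $z=\sqrt s\,v_0$. Then $d_z\le|\sqrt s-1|+r/2\le r$, and

$$v_0^*\mathcal A(H_z)v_0=2(s-1)+(1-|v_0^*x|^2).$$

By (6), (9), and (12),

$$\big|\varphi'(s)/f_0-2(s-1)\big|\le r^2/8+(r+\nu)/8<r.$$

Thus $\varphi'(1-r/2)<0<\varphi'(1+r/2)$. Since $\varphi$ is convex, its minimum is attained, and every minimizer lies between these two points. Hence $d_{z_0}\le r$.

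**Refinement.** Let $d_z\le r$. Align $x$ as in Appendix A.1, so that $z=x+h$, $\|h\|=d_z$, and $\alpha=x^*h$ is real. Using $\|z\|^2=1+2\alpha+d_z^2$, we find

$$\mathcal A(H_z)z=(2\|z\|^2-1)z-(1+\alpha)x=(I+3xx^*)h+(4\alpha h+2d_z^2z).$$

As $|\alpha|\le d_z\le1/32$ and $\|z\|\le2$, the last bracket has norm at most $8d_z^2\le d_z/4$. So (6) and (9) give

$$\|G(z)-f_0(I+3xx^*)h\|\le\frac{f_0}4d_z+\frac{f_0}4(d_z+\nu)\le\frac{f_0}2(d_z+\nu).$$

The eigenvalues of $I+3xx^*$ lie in $[1,4]$, and $\eta f_0\le1/4$. Therefore $\|I-\eta f_0(I+3xx^*)\|\le1-\eta f_0$. By the triangle inequality,

$$d\big(z-\eta G(z),x\big)\le\|h-\eta G(z)\|\le\Big(1-\frac{\eta f_0}2\Big)d_z+\frac{\eta f_0}2\,\nu.$$

The right side is a convex combination of $d_z$ and $\nu$, both at most $r$. So every iterate satisfies $d_{z_t}\le r$, and induction gives

$$d(z_T,x)\le r(1-\eta f_0/2)^T+\nu\qquad(T\ge0).$$

Since $r\le r_R$, this proves (4). □

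### A.5 Proof of Theorem 3

Now let $q=n+\log(1/\zeta)$ and $0<\delta\le N^{-1/2}$. Put $\theta=10^{-4}$ and $C_1=500/\theta$. Replace (8) by

$$r=\min\Big\{r_R,\ \frac1{32},\ \frac1{6M},\ \Big(\frac{\theta\kappa}{60K}\Big)^2\Big\},\qquad \nu=\frac{C_1}{f_0}\sqrt{\frac q{pN}},$$

and choose $C_\star$ so that (10) holds. We still have $q\ge\max\{n,\log(1/\zeta)\}$. Appendix A.4 therefore applies unchanged once (9) is proved with probability at least $1-\zeta/3$. We prove it with coarse nets at dyadic scales, and use monotonicity to pass between net points.

**Monotonicity.** Write $\mathcal E(H)=S_J(H)-f_0\mathcal A(H)$ and $\langle A,B\rangle=\operatorname{tr}(AB)$. Because $\psi$ is increasing, $\langle S_J(H+B)-S_J(H),B\rangle\ge0$ for all Hermitian $H$ and $B$. Also $\langle\mathcal A(B),B\rangle=\operatorname{tr}(B^2)+(\operatorname{tr}B)^2\le2\|B\|_1^2$. Hence

$$\langle\mathcal E(H),B\rangle\le\|\mathcal E(H+B)\|\,\|B\|_1+2f_0\|B\|_1^2. \tag{13}$$

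**Coarse nets.** Let $\mathcal N$ consist of the matrices $u_1u_1^*-u_2u_2^*\pm u_3u_3^*$, with the $u_k$ in a $\theta$-net of the unit ball given by the volume bound. Its elements have trace norm at most $3$, and $|\mathcal N|\le2(3/\theta)^{6n}\le e^{63n}$.

Consider the scales $\lambda=2^j\nu\le6r$, for integers $j\ge0$. At each $H'\in\lambda\mathcal N$, apply Lemma 4 with

$$t=66\cdot4^jq=66(f_0\lambda/C_1)^2pN.$$

This value lies in $[n,m_J]$, because $f_0\lambda\le6Mr\le1$. The total failure probability is at most

$$\sum_{j\ge0}e^{63n-66\cdot4^jq}\le\sum_{j\ge0}\zeta^{3\cdot4^j}\le\zeta/3.$$

Outside this event, Lemmas 4 and 5 give, at every such scale and every $H'\in\lambda\mathcal N$,

$$\|\mathcal E(H')\|\le\frac{25\sqrt{66}}{C_1}f_0\lambda+K(3\lambda)^{3/2}+N^{-1/2}\le\theta f_0\lambda. \tag{14}$$

Indeed, the first term is at most $\theta f_0\lambda/2$. The second is at most $\theta f_0\lambda/4$ because $\lambda\le6r$. The third is at most $f_0\nu/C_1\le\theta f_0\lambda/4$.

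**Extension to all points.** Let $d_z\le r$, and let $\lambda$ be the least number $2^j\nu$, $j\ge0$, that is at least $3d_z$. Then $\lambda\le\max\{6d_z,\nu\}\le6r$. The matrix $H=H_z$ has at most one positive and one negative eigenvalue. By (7), we can write $H=\lambda(y_1y_1^*-y_2y_2^*)$ with $\|y_1\|,\|y_2\|\le1$.

Choose a unit vector $u$ and a sign so that $\pm u^*\mathcal E(H)u=\|\mathcal E(H)\|$. Round $y_1$, $y_2$, and $\sqrt{12\theta}\,u$ to the net. Each outer product moves by at most $2\theta$ in trace norm. We obtain $H'\in\lambda\mathcal N$ such that $B=H'-H$ is within $6\theta\lambda$ of $\pm12\theta\lambda\,uu^*$ in trace norm. Therefore

$$\langle\mathcal E(H),B\rangle\ge6\theta\lambda\|\mathcal E(H)\|,\qquad \|B\|_1\le18\theta\lambda.$$

Substituting these bounds and (14) into (13) yields

$$\|\mathcal E(H)\|\le111\,\theta f_0\lambda\le666\,\theta f_0(d_z+\nu)\le\frac{f_0}8(d_z+\nu).$$

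This is (9). □
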